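# How Many Samples are Needed to Estimate a ReLU Convolutional Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2018) bounded the prediction error of least squares for convolutional and recurrent networks with linear activation. Their bounds do not depend on the magnitude of the weights, and they left non-linear activations open. We prove such bounds for ReLU and leaky ReLU convolutional networks with arbitrary stride. For standard Gaussian inputs of dimension $d$, filter size $m$ and stride $s$, the minimax error is of exact order $\sigma\sqrt{m/n}$ with average pooling and $\sigma\sqrt{(m+d/s)/n}$ with unknown pooling weights, once $n$ exceeds a bound that depends only on the architecture. For smoothed sub-Gaussian inputs we lose at most one logarithm.

Parameter counting gives the correct rate but not the correct sample size. With unknown pooling weights and more than $\log^2d$ patches, stable estimation becomes possible at $\widetilde\Theta(m^2/s+d/s)$ samples. With two ReLU filters, or with a ReLU recurrent unit, no magnitude-free bound exists at any sample size.

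## 1. Introduction

Weight sharing gives a convolutional neural network (CNN) few parameters, so one expects that few samples suffice to estimate it. Du et al. (2018) confirmed this for linear networks. For one filter they proved the squared-error bounds

$$\frac{\sigma^2m\log d}{n}\qquad\text{and}\qquad\frac{\sigma^2\min\{d,\;m+(d/s)(m/s)\}\log d}{n}\tag{1}$$

under average and weighted pooling respectively. They also treated linear recurrent networks (RNNs). These bounds are *scale-free*: they hold however large the weights are compared with the noise level $\sigma$.

Their proof compares the empirical and population norms of the difference of two networks, and they point out that this step breaks down for the ReLU. The difficulty is that two ReLU networks can be far apart and yet nearly agree outside a thin wedge that the sample misses.

**Our contributions.**

1. We prove scale-free bounds for both CNN models, for every stride and every positively homogeneous activation (Theorem 1). For standard Gaussian inputs, the bounds (1) become $\sigma^2m/n$ and $\sigma^2(m+d/s)/n$. These are optimal up to constants (Theorem 3).

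2. We locate, up to logarithms, the sample size at which the weighted-pooling ReLU model becomes stable. Above $m^2/s+d/s$ samples the error is at most $\mathrm{poly}(d)\,\sigma$ (Theorem 2). Below it, provided there are more than $\log^2d$ patches, every estimator amplifies the noise super-polynomially (Theorem 4).

3. We show that the extension stops there. The minimax risk is infinite for two ReLU filters and for a ReLU RNN. It can also be infinite under the design assumption of Du et al. alone (Proposition 5).

### 1.1 Comparison with existing work

The closest non-linear result is that of Cao and Gu (2019). They give an efficient algorithm for Gaussian inputs, monotone Lipschitz activations and *non-overlapping* patches. With $k$ patches, their parameter error is $\sqrt{(m+k)\log(nk/\delta)/n}$ times factors that depend on the true weights and do not vanish with $\sigma$. For the ReLU, their bound on the pooling weights also contains further powers of $k$.

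For overlapping patches, Goel, Klivans and Meka (2018) learn a filter under average pooling, and Du and Goel (2018) learn both layers when $s>m/2$. These two papers give polynomial-time algorithms and do not determine minimax rates. Our results are statistical only.

General bounds for ReLU regression assume bounded weights or bounded outputs; see Goeßmann and Kutyniok (2020), and the parametric rates up to a factor $\log n$ of Deng, Shen and Xiong (2026). Proposition 5 shows that some such restriction is unavoidable for general architectures.

### 1.2 Other related work

Our comparison of empirical and population norms follows the small-ball method (Koltchinskii and Mendelson, 2015). Isolating a neuron through its kink is familiar from identifiability arguments (Rolnick and Kording, 2020). Hermite expansions of shallow networks are also standard (Ge, Lee and Ma, 2018).

Zhang and Kileel (2023) bound covering numbers of polynomial images. The version we need combines the random extraction argument of Dudley (1978) with the sign-pattern bound of Warren (1968). We also borrow the Fourier analysis of linearity testing (Bellare et al., 1996) and the split into compressible and incompressible vectors (Rudelson and Vershynin, 2008).

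## 2. Preliminaries

### 2.1 Problem setup

Assume that $s$ divides $m$ and $d$. Let $J=m/s$, and let $k=(d-m)/s+1$ be the number of patches. We cut vectors into *blocks* of length $s$ and pad them with zeros, so that they lie in $\mathcal H=\ell^2(\mathbb Z;\mathbb R^s)$. A filter $w\in\mathbb R^m$ occupies blocks $0,\dots,J-1$. With $S$ the shift by one block, the network is

$$F(x;w,a)=\sum_{\ell=0}^{k-1}a_\ell\,\phi(\langle S^\ell w,x\rangle),\qquad \phi(t)=\alpha t+\beta|t|,\quad(\alpha,\beta)\neq(0,0).$$

The ReLU has $\alpha=\beta=1/2$, and the linear activation has $\beta=0$.

In the *average pooling* model $F^{\mathsf{CA}}$ we have $a=\mathbf 1$, and we put $p=m+1$. In the *weighted pooling* model $F^{\mathsf{CW}}$ the vector $a\in\mathbb R^k$ is unknown, and we put $p=m+k\asymp m+d/s$. No weight is bounded. We observe $Y^i=f^*(x^i)+\xi_i$ for $i\le n$, where $f^*=F(\cdot;w^*,a^*)$ belongs to the model.

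### 2.2 Least-squares estimation

A least-squares estimator $\hat f$ minimizes $\sum_i(Y^i-f(x^i))^2$ over the model. Our upper bounds hold for every network whose training error is at most that of $f^*$. The proofs also show that a minimizer exists on the event where the bounds hold.

### 2.3 Assumptions and minimax analysis

Write $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$.

- **(A1)** The $\xi_i$ are independent of each other and of the inputs, and $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t$.
- **(A2)** The $x^i$ are i.i.d. from a centered law $\mu$. For all unit vectors $u$, $\|\langle u,x\rangle\|_{\psi_2}\le C_0$ and $\mathbb E\langle u,x\rangle^2\ge\gamma^2>0$.
- **(A3)** Under $\mu$ we have $x=z+\gamma G$, where $G\sim\mathcal N(0,I)$ is independent of $z$.

The first two assumptions are those of Du et al. The third holds for every Gaussian law satisfying (A2), and for arbitrary sub-Gaussian data with added Gaussian noise. It requires no symmetry.

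Let $\Lambda\ge J$ be the least integer such that, for every $t$, the blocks of $x$ with index at most $t$ are independent of those with index at least $t+\Lambda$. This is not an assumption, since $\Lambda\le d/s$ always. Independent blocks give $\Lambda=J$.

Let $\|g\|_\mu^2=\mathbb E_\mu g^2$ and $\|g\|_X^2=\frac1n\sum_ig(x^i)^2$. An atypical sample may leave every ReLU inactive, so we define the minimax risk by a quantile:

$$\mathfrak M(n;F)=\inf_{\hat f}\sup_{f^*}\,\inf\{\epsilon:\Pr[\|\hat f-f^*\|_\mu>\epsilon]\le1/4\}.$$

Here $\hat f$ ranges over all estimators with values in $L^2(\mu)$. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$ depend only on $C_0$ and $\gamma$.

## 3. Main results

### 3.1 Upper bounds

**Theorem 1.** *Assume (A1)–(A3), let $\delta\in(0,1/2)$, and suppose that*

$$n\ge C\Lambda J^3\log^4(e\Lambda)\,\big[p\log(ed/s)+\log(1/\delta)\big].\tag{2}$$

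*In either model, with probability at least $1-\delta$, least squares satisfies*

$$\|\hat f-f^*\|_\mu\lesssim\sigma\sqrt{\frac{D+\log(1/\delta)}{n}},\qquad D=\begin{cases}p&\text{if }\mu=\mathcal N(0,I),\\ p+m\log(e\Lambda)&\text{in general.}\end{cases}$$

**Remarks.**

1. Neither the error nor condition (2) depends on $w^*$, $a^*$, $\alpha$ or $\beta$.
2. The rate is never worse than (1), and the product $(d/s)(m/s)$ is replaced by $d/s$.
3. If $\Lambda=O(1)$, then $D\asymp p$ and (2) asks for $\widetilde O(p)$ samples. For large overlap or long-range dependence, (2) is more demanding than the condition of Du et al. Theorem 4 shows that some dependence on $J$ is necessary.

A weaker conclusion holds with fewer samples.

**Theorem 2.** *Assume (A1)–(A3) and $\beta\ne0$, and allow the constants to depend on $\phi$. If $n\ge C(mJ+k)\log^2(ed)$, then least squares over $F^{\mathsf{CW}}$ has error at most $Cd^6\sigma$ with probability at least $3/4$.*

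### 3.2 Lower bounds

In the lower bounds the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Theorem 3.** *For every $\mu$ satisfying (A2) and (A3), every $n$, and either model, $\mathfrak M(n;F)\gtrsim\sigma\sqrt{p/n}$. If $n\le p/4$, then $\mathfrak M(n;F)=\infty$.*

**Theorem 4.** *Assume (A2), (A3) and $\beta\neq0$, and allow the constants to depend on $\phi$. If $q$ is an integer with $1\le q\le\min\{k-1,J/24\}$ and $n\le cmJ/q$, then*

$$\mathfrak M(n;F^{\mathsf{CW}})\gtrsim2^qJ^{-3}\sigma.$$

**Proposition 5.** *Let $\phi$ be the ReLU. For every $n$, the minimax risk is infinite in each of the following settings.*

*(a) The network is a sum of two average-pooled filters of size $m\ge2$, and $\mu=\mathcal N(0,I)$.*

*(b) The network is the RNN $h_0=0$, $h_t=\phi(Ah_{t-1}+Bx_t)$, with output $\mathbf 1^\top h_L$. Here $L\ge2$, the number of hidden units is arbitrary, and the inputs are standard Gaussian.*

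*(c) The network is $F^{\mathsf{CA}}$ with $d=m=2$, and $\mu$ is a suitable law, depending on $n$, that satisfies (A2) with absolute constants.*

**Remarks.**

1. For $\mu=\mathcal N(0,I)$ and $n\ge CJ^4\log^4(eJ)\,p\log(ed/s)$, Theorems 1 and 3 give
$$\mathfrak M(n;F^{\mathsf{CA}})\asymp\sigma\sqrt{\frac mn},\qquad\mathfrak M(n;F^{\mathsf{CW}})\asymp\sigma\sqrt{\frac{m+d/s}{n}}.$$
For other designs the two theorems match when $\Lambda=O(1)$. For $F^{\mathsf{CW}}$ they also match when $k\gtrsim m\log(e\Lambda)$.

2. Suppose that $\beta\neq0$, $d$ is large, $k>\log^2d$, and $n\le c(mJ+k)/\log^2d$. Put $q=\lfloor\log^2d\rfloor$. If $k\ge mJ$ or $J<24q$, then $n\le p/4$. Otherwise Theorem 4 applies. In both cases $\mathfrak M(n;F^{\mathsf{CW}})\ge d^{\,c\log d}\sigma$, so the sample size in Theorem 2 is optimal up to logarithms. For example, when $s=1$ and $m=d/2$, the network has $d+1$ parameters and needs $\widetilde\Theta(d^2)$ samples for stable estimation.

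## 4. Proofs of upper bounds

We first show that two networks with distant parameters differ visibly near their kinks. This lets us compare the empirical and population norms. We then bound local covering numbers and conclude by chaining. We assume $\beta\ne0$; the linear case is treated at the end of Section 4.4.

### 4.1 Aligning two networks and the basic inequality

Put $\hat g=\hat f-f^*$ and $\mathbb G(g)=\frac1n\sum_i\xi_ig(x^i)$. Comparing the training errors of $\hat f$ and $f^*$ gives

$$\|\hat g\|_X^2\le2\,\mathbb G(\hat g).\tag{3}$$

By homogeneity we normalize $\|w\|_2=\|w^*\|_2=1$. The vector $a$ then lies in a subspace $\mathcal A$ of dimension $p-m$, namely $\mathbb R\mathbf 1$ or $\mathbb R^k$. Extend $a$ and $a^*$ by zeros to $\mathbb Z$. When a shifted filter leaves $\mathbb R^d$, supply the missing coordinates of $x$ by independent $\mathcal N(0,\gamma^2)$ variables.

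Among the signed shifts of $w^*$, let $w'=\pm S^{j_0}w^*$ be one nearest to $w$. We may take $|j_0|<J$. Define

$$\Delta=\|w-w'\|_2\le\sqrt2,\qquad u_\ell=S^\ell w,\qquad u'_\ell=S^\ell w',\qquad a'_\ell=a^*_{\ell+j_0},$$

$$\mathfrak d_\ell=|a_\ell-a'_\ell|+\Delta\max\{|a_\ell|,|a'_\ell|\},\qquad\mathfrak d^2=\sum_\ell\mathfrak d_\ell^2.$$

The difference $g=F(\cdot;w,a)-f^*$ is a linear function plus $\beta\sum_\ell g_\ell$, where

$$g_\ell=a_\ell|\langle u_\ell,x\rangle|-a'_\ell|\langle u'_\ell,x\rangle|,\qquad\|g_\ell\|_{\psi_2}\lesssim\mathfrak d_\ell.$$

The angle $\angle$ between lines is a shift-invariant metric, and $u_0\perp u_{j\lceil J/j\rceil}$. Hence $\angle(u_0,u_j)\ge\pi j/(4J)$ for $1\le j\le J$, and the same holds for the $u'_j$. The choice of $w'$ gives $\angle(u_j,u'_j)\le\angle(u_\ell,u'_j)$, so $\angle(u_\ell,u_j)\le2\angle(u_\ell,u'_j)$. Therefore

$$\sin\angle(u,\tilde u)\gtrsim\min\{1,|\ell-j|/J\}\qquad\text{for }u\in\{u_\ell,u'_\ell\},\ \tilde u\in\{u_j,u'_j\}.\tag{4}$$

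**Lemma 6.** *Let $\tau=c_0/(J\log(eJ))$, where $c_0$ is a sufficiently small constant.*

*(a) We have $\|g\|_\mu\gtrsim|\beta|\tau^{3/2}\mathfrak d$.*

*(b) If $t\le J$ and $\mathfrak d_\ell\ge\theta>0$ for $t$ indices $\ell$, then $\Pr[|g|>c|\beta|\tau\theta]\ge ct\tau$.*

*Proof.* The constants in this proof do not depend on $c_0$.

*Step 1: one index.* Of $u_\ell$ and $u'_\ell$, let $v_\ell$ be the one whose coefficient is larger in absolute value, and let $v'_\ell$ be the other. Call their coefficients $A$ and $A'$. Let $\mathcal F_\ell$ be generated by $z$ and the component of $G$ orthogonal to $v_\ell$. We claim that for every $\mathcal F_\ell$-measurable $b$,

$$\Pr\big[\,|\langle v_\ell,x\rangle|\le\tau,\ \ |g-b|\ge c|\beta|\tau\mathfrak d_\ell\,\big]\ge c\tau.\tag{5}$$

Write $x=x_\perp+yv_\ell$ with $y=\langle v_\ell,x\rangle$, and put $Z=\langle v'_\ell,x_\perp\rangle$. Consider three $\mathcal F_\ell$-measurable events:

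- $|\langle v_\ell,z\rangle|\le C$;
- $|Z|\ge c\Delta$;
- $|\langle u,x_\perp\rangle|>\tau$ for all $u\in\{u_j,u'_j\}$ with $0<|j-\ell|<2J$.

Each fails with probability at most $1/6$. For the first this is Chebyshev's inequality. Given $z$, the variable $\langle u,x_\perp\rangle$ is Gaussian with standard deviation $\gamma\sin\angle(u,v_\ell)$. This handles the second event. By (4), it also bounds the failure probability of the third by $C\tau J\log(eJ)=Cc_0$.

Suppose that all three events hold. Then $y$ has conditional density at least $c$ on $[-\tau,\tau]$. The vectors $u_j,u'_j$ with $|j-\ell|\ge2J$ are orthogonal to $v_\ell$. So for $|y|\le\tau$,

$$g-b=(\text{affine in }y)\pm\beta\big(A|y|-A'|\lambda y+Z|\big),\qquad\lambda=1-\Delta^2/2\ge0.$$

If $\lambda y+Z$ does not change sign in $(-\tau/2,\tau/2)$, then $g-b$ is affine on $[-\tau/2,0]$ and on $[0,\tau/2]$. The two affine functions differ by $\pm2\beta Ay$, and $\mathfrak d_\ell\le4|A|$.

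Otherwise $g-b$ is affine on $[-\tau,-\tau/2]$ and on $[\tau/2,\tau]$. The two affine functions differ by $\pm2\beta((A-\lambda A')y-A'Z)$, and

$$\mathfrak d_\ell\lesssim|A-\lambda A'|+|A'|\Delta\lesssim|A-\lambda A'|+|A'Z|.$$

In both cases $g-b=b_1y+b_0$ on some interval of length $\tau/2$, with $|b_0|+|b_1|\gtrsim|\beta|\mathfrak d_\ell$. On half of that interval, $|b_1y+b_0|\gtrsim\tau(|b_0|+|b_1|)$. This proves (5).

*Step 2: several indices.* Let $I$ be a set of at most $J$ indices. By (4) and (A3), for $j\ne\ell$,

$$\Pr[|\langle v_\ell,x\rangle|\le\tau,\ |\langle v_j,x\rangle|\le\tau]\lesssim\tau^2\max\{1,J/|j-\ell|\}.$$

The sum over $j\in I\setminus\{\ell\}$ is at most $Cc_0\tau$. For small $c_0$, the events in (5) with $\ell\in I$ therefore contain disjoint events of probability $c\tau/2$ each. Taking $b=0$ proves (b). Moreover, if $b$ is $\mathcal F_\ell$-measurable for all $\ell\in I$, then

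$$\mathbb E(g-b)^2\gtrsim\beta^2\tau^3\sum_{\ell\in I}\mathfrak d_\ell^2.\tag{6}$$

*Step 3: all indices.* For $\ell\in I_i=[iJ,(i+1)J)$, the vector $v_\ell$ is supported on the blocks $B_i=[(i-1)J,(i+3)J)$. Let $i$ run over one residue class modulo $5$, so that no patch meets two of the sets $B_i$. Given $z$ and the coordinates of $G$ outside $\bigcup_iB_i$, the function $g$ is a sum of independent terms, one for each $B_i$. Hence

$$\operatorname{Var}g\ge\sum_i\mathbb E(g-b_i)^2,\qquad b_i=\mathbb E[\,g\mid z,\ G\text{ outside }B_i\,].$$

Applying (6) and averaging over the five residue classes proves (a). ∎

### 4.2 Restricted eigenvalues

Suppose that each $h_\ell$ depends only on the blocks in $(\ell-J,\ell+2J)$. Terms in the same residue class modulo $4\Lambda$ are independent, so

$$\Big\|\sum_\ell(h_\ell-\mathbb Eh_\ell)\Big\|_{\psi_2}\lesssim\Big(\Lambda\sum_\ell\|h_\ell\|_{\psi_2}^2\Big)^{1/2}.\tag{7}$$

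By (A2), the norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_\mu$ are equivalent on affine functions. So if $h$ is an affine function plus $\sum_\ell h_\ell$, then

$$\|h\|_{\psi_2}\lesssim\|h\|_\mu+\Big(\Lambda\sum_\ell\|h_\ell\|_{\psi_2}^2\Big)^{1/2}.\tag{8}$$

Together with Lemma 6(a), this shows that every difference $g$ satisfies

$$\|g\|_{\psi_2}\le K\|g\|_\mu,\qquad K=C\sqrt\Lambda\,\tau^{-3/2}\ge2.\tag{9}$$

Put $T=CK\sqrt{\log K}$, so that $T^2\lesssim\Lambda J^3\log^4(e\Lambda)$. Let $\mu_n$ be the empirical law of the inputs.

**Lemma 7.** *Let $w$ range over $\mathbb R^m$, and let $a$ range over a union of $M$ affine subspaces of dimension at most $p'-m$. Suppose $n\ge p'$. With probability at least $1-\delta$, for all the resulting differences $g$ and all $t\ge0$,*

$$\mu(|g|>t)\le2\mu_n(|g|>t)+\eta,\qquad\eta=C\,\frac{p'\log(enk/p')+\log(M/\delta)}{n}.$$

The proof is in the appendix. Apply the lemma with $M=1$, $p'=p$ and $\delta/2$. Condition (2) gives $\eta T^2\le1/4$. If $\|g\|_\mu=1$, then (9) yields

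$$1=\int_0^\infty2t\,\mu(|g|>t)\,dt\le2\|g\|_X^2+\eta T^2+2K^2e^{-T^2/K^2}\le2\|g\|_X^2+\tfrac12.$$

This computation is unchanged by rescaling $g$. Thus, with probability at least $1-\delta/2$,

$$\|g\|_\mu\le2\|g\|_X\quad\text{for all differences }g.\tag{10}$$

On this event, Lemma 6(a) shows that the sublevel sets of the training error are compact in the normalized parameters. Hence a minimizer exists.

### 4.3 Covering number upper bounds

Let $\Theta(\rho)$ be the set of normalized parameters $(w,a)$ with $\|g\|_\mu\le\rho$.

**Proposition 8.** *For $\rho>0$ and $\epsilon\in(0,1]$, the set $\Theta(\rho)$ can be split into at most $\exp(CD\log(e/\epsilon))$ cells such that two networks in the same cell differ by at most $\epsilon\rho$ in $\|\cdot\|_\mu$ and at most $K\epsilon\rho$ in $\|\cdot\|_{\psi_2}$.*

We approximate the networks by images of quadratic maps and then use the following lemma, proved in the appendix.

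**Lemma 9.** *Let $\Pi$ be a polynomial map of degree at most $2$ from $\mathbb R^p$ to a real Hilbert space, and let $\epsilon\in(0,1]$. The part of its image inside any ball of radius $\rho$ is covered by $\exp(Cp\log(e/\epsilon))$ balls of radius $\epsilon\rho$.*

It suffices to prove Proposition 8 for $\epsilon\le1/3$ and with $C\epsilon$ in place of $\epsilon$. By Lemma 6(a), on $\Theta(\rho)$ we have

$$\mathfrak d\le R:=C\tau^{-3/2}\rho/|\beta|.$$

We first split $\Theta(\rho)$ according to $j_0$ and the sign in $w'$. There are fewer than $4J$ choices, and we fix one.

#### 4.3.1 General inputs

Let $A=\|a^*\|_2+R$. From $\mathfrak d\le R$ we get

$$\|a-a'\|_2\le R,\qquad\|a\|_2\le A,\qquad\|w-w'\|_2\le3R/A.\tag{11}$$

Cut the range of $w$ into $(CK/\epsilon)^m$ pieces of diameter $\epsilon R/(KA)$, and choose a point $\bar w$ in each piece. By (7), a network whose filter lies in that piece is within $C\epsilon\rho$ in $\|\cdot\|_\mu$ of

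$$\Pi(w,a,b)=\alpha\sum_\ell a_\ell\langle S^\ell w,x\rangle+\beta\sum_\ell a_\ell|\langle S^\ell\bar w,x\rangle|+b$$

for some $b\in\mathbb R$. This map is quadratic in $p+1$ variables. Lemma 9 gives cells of $\|\cdot\|_\mu$-diameter $C\epsilon\rho$. The logarithm of their number is $O((p+m\log(e\Lambda))\log(e/\epsilon))$.

Next refine these cells so that, within each, $a$ varies by at most $\epsilon R$ and $w$ by at most $\epsilon R/A$. By (11), this multiplies their number by at most $(C/\epsilon)^p$. By (8), the $\psi_2$-diameter of each cell is then $O(\epsilon\rho+|\beta|\sqrt\Lambda\,\epsilon R)=O(K\epsilon\rho)$. This proves Proposition 8 for general inputs.

The same refinement applies to any partition of $\|\cdot\|_\mu$-diameter $C\epsilon\rho$. For Gaussian inputs it therefore remains to find such a partition with $\exp(Cp\log(e/\epsilon))$ cells.

#### 4.3.2 Standard Gaussian inputs

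The idea is to specify each filter only to the precision that it needs. Filters that need high precision have concentrated spectra, and there are correspondingly few of them.

The normalized Hermite coefficients $c_q$ of $\phi$ satisfy $c_q^2\asymp\beta^2q^{-5/2}$ for even $q\ge2$, and they vanish for odd $q\ge3$. For unit $w$, the map

$$F(\cdot;w,a)\mapsto\Big(c_q\sum_\ell a_\ell(S^\ell w)^{\otimes q}\Big)_{q\ge0}\in\bigoplus_q\mathcal H^{\otimes q}\tag{12}$$

preserves inner products. We identify each network with its image.

For $v\in\mathcal H$ with blocks $v_{[j]}$, write $v(\omega)=\sum_jv_{[j]}e^{\mathrm ij\omega}\in\mathbb C^s$. The circle $\mathbb T$ carries normalized Lebesgue measure. Then $\nu(\omega)=|w(\omega)|^2$ is a probability density, and the Gram matrix of $(u_\ell^{\otimes q})_{\ell\in\mathbb Z}$ is Toeplitz with symbol the convolution power $\nu^{*q}$. Define

$$q(w)=\min\{q\ge1:\nu^{*q}\ge\tfrac12\text{ on }\mathbb T\},\qquad\zeta(w)=q(w)^{-1/2}.$$

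The Gram matrix is at least $\frac12I$ for every $q\ge q(w)$.

**Lemma 10.** *We have $q(w)\le8J^2$ and $\int_{\mathbb T}\log(1+|w(\omega)|/\zeta(w))\,d\omega\le C$.*

**Lemma 11.** *With $\zeta=\zeta(w)$, we have $\|g\|_\mu\gtrsim|\beta|\,\|a\|_2\sqrt\zeta\,\min\{\zeta,\Delta\}$.*

**Lemma 12.** *Let $\bar w$ be a unit filter and $0<h\le H\le\zeta(\bar w)/3$. There is a quadratic map $\Pi$ into the space in (12) with the following property. Suppose that $w$ is a unit filter and that $v=w-\bar w$ satisfies*

$$|v(\omega)|\le h\quad\text{and}\quad|v(\omega)|\,|\bar w(\omega)|\le hH\qquad\text{for all }\omega.$$

*Then $\|F(\cdot;w,a)-\Pi(w,a)\|\lesssim|\beta|\,\|a\|_2\,h\sqrt H$ for all $a$.*

These three lemmas are proved in the appendix. We now construct the partition.

*Fixing the scales.* For $(w,a)\in\Theta(\rho)$ let $\zeta=\zeta(w)$. By Lemma 11,

$$\min\{\zeta,\Delta\}\le r_1:=\frac{C\rho}{|\beta|\,\|a\|_2\sqrt\zeta}\in(0,\infty].$$

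Round $r_1$ up to a power of two, and let $r$ be the smaller of the result and $\zeta$. Then

$$|\beta|\,\|a\|_2\,r\sqrt\zeta\lesssim\rho,\qquad\text{and either }r=\zeta\text{ or }\Delta\le r.\tag{13}$$

There are at most $8J^2$ values of $\zeta$. For each of them, $r$ takes $O(\log(eJ))$ values. Indeed, if $\|a^*\|_2\ge2R$, then $\|a\|_2\asymp\|a^*\|_2$. Otherwise $\|a\|_2\le3R$, so $r_1\gtrsim\tau^{3/2}$. We fix $(\zeta,r)$. Put $w^0=0$ if $r=\zeta$, and $w^0=w'$ otherwise.

*Encoding the filter.* Define

$$\Phi(\omega)=\log_2\Big(1+\frac{|w(\omega)-w^0(\omega)|}{r}\Big)+\log_2\Big(1+\frac{|w(\omega)|}{\zeta}\Big).$$

Lemma 10, (13) and Parseval's identity give $\int\Phi\le C$. Both $\|w-w^0\|_2/r$ and $1/\zeta$ are at most $3J$, and the trigonometric polynomials involved have degree below $2J$. Hence $\Phi$ is $CJ^{5/2}$-Lipschitz, and its average over the $16J^3$ equispaced points of $\mathbb T$ is $O(1)$.

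These points form $J^2$ equispaced grids of $N=16J$ points each. On one of the grids, say $\omega_1,\dots,\omega_N$, the integers $n_i=\lceil\Phi(\omega_i)\rceil$ satisfy $\sum_in_i\le CN$. Record this grid and these integers. There are $e^{O(J)}$ possibilities.

The value $w(\omega_i)$ lies in the ball of $\mathbb C^s$ with center $w^0(\omega_i)$ and radius $2^{n_i}r$. Cut this ball into $(C4^{n_i}/\epsilon^2)^{2s}$ pieces of diameter $\epsilon^22^{-n_i-1}r$, and record the piece containing $w(\omega_i)$. The logarithm of the total number of records is at most

$$CJ+Cs\sum_i\big(n_i+\log(e/\epsilon)\big)\lesssim m\log(e/\epsilon).$$

*Covering one record.* Suppose that $w$ and $\bar w$ have the same record, and let $v=w-\bar w$. Since $|\bar w(\omega_i)|\le2^{n_i}\zeta$, at the grid points we have

$$|v(\omega_i)|\le\epsilon r/2,\qquad|v(\omega_i)|\,|\bar w(\omega_i)|\le\epsilon^2r\zeta/2.$$

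Both $v(\omega)$ and $v(\omega)\otimes\bar w(\omega)$ have degree below $2J$. By Bernstein's inequality for derivatives, their suprema on $\mathbb T$ are at most twice their maxima on the grid.

Fix one $\bar w$ for each record, and apply Lemma 12 with $h=\epsilon r$ and $H=\epsilon\zeta$. By (13), all networks with that record are within $C\epsilon\rho$ of the image of one quadratic map on $\mathbb R^m\times\mathcal A$. Lemma 9 completes the proof of Proposition 8. ∎

### 4.4 Putting everything together

Suppose that $\|h\|_\mu\le1$ and $\|h\|_{\psi_2}\le K$. Splitting the expectation at $|h|=T$ gives

$$\mathbb E\big[h^2e^{h^2/T^2}\big]\le e+8K^2e^{-T^2/(2K^2)}\le4.$$

Since $e^y\le1+ye^y$, assumption (A1) gives $\mathbb Ee^{\lambda\xi_ih(x^i)}\le e^{2\lambda^2\sigma^2}$ for $|\lambda|\le1/(\sigma T)$. By Chernoff's bound, $\mathbb G(h)\lesssim\sigma(\sqrt{t/n}+Tt/n)$ with probability at least $1-e^{-t}$.

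We now chain, starting from $g=0$. At level $i\ge1$, choose one point in each cell of Proposition 8 with $\epsilon=2^{-i}$. There are at most $e^{CDi}$ links between levels $i-1$ and $i$. Each link has $\|\cdot\|_\mu\le3\cdot2^{-i}\rho$ and $\|\cdot\|_{\psi_2}\le3K2^{-i}\rho$. Apply the tail bound to each link with $t+C'Di$ in place of $t$, and sum over $i$. Since $\mathbb G$ is continuous in the parameters, it suffices to do this on a countable dense subset. With probability at least $1-e^{-t}$,

$$\sup_{\Theta(\rho)}\mathbb G(g)\lesssim\sigma\rho\Big(\sqrt{\frac{D+t}{n}}+\frac{T(D+t)}{n}\Big).\tag{14}$$

Let $\epsilon_n=\sigma\sqrt{(D+\log(2/\delta))/n}$ and $\rho_j=2^jC_1\epsilon_n$. For each $j\ge1$, use (14) with $\rho=\rho_j$ and $t=j+\log(2/\delta)$. The total failure probability is below $\delta/2$. By (2), the right side of (14) is $O((1+j)\rho_j\epsilon_n)$.

If $\rho_{j-1}<\|\hat g\|_\mu\le\rho_j$, then (3) and (10) give

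$$\rho_j^2/16\le\|\hat g\|_X^2\le C(1+j)\rho_j\epsilon_n.$$

This is impossible when $C_1$ is large. Therefore $\|\hat g\|_\mu\le C_1\epsilon_n$.

Finally, let $\beta=0$. Then (9) holds with $K=O(1)$ by (A2). The map $(w,a)\mapsto F(\cdot;w,a)$ is itself quadratic, so Lemma 9 gives Proposition 8 with $D=p$. A minimizer exists because $\|\sum_\ell a_\ell S^\ell w\|_2$ has a positive minimum over unit $w$ and $a$. The rest of the argument is unchanged. This proves Theorem 1. ∎

### 4.5 Proof of Theorem 2

We apply Lemma 7 to two classes. The first is the whole model. The second consists of the networks whose pooling vector agrees with some $(a^*_{\ell+j})_{0\le\ell<k}$, $|j|<J$, outside fewer than $J$ coordinates. For the second class we can take $p'=2m$ and $M\le2J(k+1)^J$.

The assumption on $n$ makes $\eta$ a small multiple of $J\tau$ for the first class, and a small multiple of $\tau$ for the second. With probability at least $3/4$, both conclusions hold, $\frac1n\sum_i\|x^i\|_2^2\lesssim d$, and $\frac1n\sum_i\xi_i^2\lesssim\sigma^2$. Then (3) gives $\|\hat g\|_X\lesssim\sigma$. It remains to show that $\|g\|_\mu\lesssim d^6\|g\|_X$ for every difference $g$. As before, this also yields a minimizer.

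Let $\mathfrak d_*=\max_\ell\mathfrak d_\ell$ and $\theta=c_1\tau^{3/2}\mathfrak d_*/(k\sqrt d)$, with $c_1$ a small constant.

*Case 1: $\|g\|_\mu\ge k\mathfrak d_*$.* At most $2k$ of the $g_\ell$ are nonzero, so $\|g\|_{\psi_2}\lesssim\|g\|_\mu$. The Paley–Zygmund inequality and Lemma 7 give $\|g\|_X\gtrsim\|g\|_\mu$.

*Case 2: $\|g\|_\mu<k\mathfrak d_*$, and $\mathfrak d_\ell\ge\theta$ for at least $J$ indices.* Lemma 6(b) with $t=J$ and Lemma 7 give $\|g\|_X\gtrsim\tau^{3/2}\theta$. Hence $\|g\|_\mu\lesssim k^2\sqrt d\,\tau^{-3}\|g\|_X\lesssim d^6\|g\|_X$.

*Case 3: $\|g\|_\mu<k\mathfrak d_*$, and $\mathfrak d_\ell\ge\theta$ for fewer than $J$ indices.* For $0\le\ell<k$, replace $a_\ell$ by $a'_\ell$ whenever $\mathfrak d_\ell<\theta$. The resulting difference $\tilde g$ belongs to the second class, and $|g-\tilde g|\lesssim k\theta\|x\|_2$. So both $\|g-\tilde g\|_\mu$ and $\|g-\tilde g\|_X$ are $O(c_1\tau^{3/2}\mathfrak d_*)$.

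For small $c_1$, Lemma 6(b) with $t=1$ and Chebyshev's inequality give $\mu(|\tilde g|>c\tau\mathfrak d_*)\ge c\tau$, with $c$ independent of $c_1$. By Lemma 7, $\|\tilde g\|_X\gtrsim\tau^{3/2}\mathfrak d_*$. The same lower bound then holds for $\|g\|_X$, and so $\|g\|_\mu\lesssim k\tau^{-3/2}\|g\|_X$. ∎

## 5. Proofs of lower bounds

Du et al. obtain their lower bounds from coordinates that can vary freely. We use linear models that arise as limits of networks with large weights.

Let $\mathcal V$ be a Euclidean space of dimension $N\ge1$, and let $L_v(x)=\langle v,\psi(x)\rangle$ for $v\in\mathcal V$. Call $(L_v)$ a *limit model* if there are networks $f_{R,v}$ in the model such that $f_{R,v}-f_{R,0}\to L_v$ in $L^2(\mu)$ as $R\to\infty$, for every $v$.

**Lemma 13.** *Let $(L_v)$ be a limit model with $\|L_v\|_\mu\ge\lambda\|v\|_2$, and let $b>0$. Suppose that, with probability at least $0.8$, there is a subspace $\mathcal V'$ of dimension at least $N/2$ such that $\sum_i\|P_{\mathcal V'}\psi(x^i)\|_2^2\le bnN$. Then $\mathfrak M(n;F)\gtrsim\lambda\sigma\sqrt{N/(bn)}$.*

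*Proof.* First observe $Y^i=L_v(x^i)+\xi_i$, with prior $v\sim\mathcal N(0,\sigma^2I/(bn))$. The posterior is Gaussian with precision matrix

$$\sigma^{-2}\Big(bnI+\sum_i\psi(x^i)\psi(x^i)^\top\Big).$$

On the stated event, the min–max principle shows that at least $N/4$ of its eigenvalues are at most $5bn/\sigma^2$. So every ball of radius $c\sigma\sqrt{N/(bn)}$ has posterior mass at most $1/2$. Projecting an estimator onto $\{L_v\}$ does not increase its error. Hence every estimator has error greater than $\epsilon=c\lambda\sigma\sqrt{N/(bn)}$ with probability at least $0.4$.

Now suppose that $\mathfrak M(n;F)<\epsilon/2$. Run an estimator witnessing this on the labels $Y^i+f_{R,0}(x^i)$, and subtract $f_{R,0}$ from its output. The Kullback–Leibler divergence between these data and data from $f_{R,v}$ is $n\|f_{R,v}-f_{R,0}-L_v\|_\mu^2/(2\sigma^2)$, which tends to zero. By dominated convergence, the new estimator has error greater than $\epsilon$ with probability at most $1/4+o(1)$ under the prior. This is a contradiction. ∎

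For fixed $\bar w\ne0$ and $a$, dominated convergence shows that $f_{R,v}=F(\cdot;R\bar w+v,a)$ gives the limit model

$$L_v(x)=\sum_\ell a_\ell\,\phi'(\langle S^\ell\bar w,x\rangle)\,\langle S^\ell v,x\rangle.\tag{15}$$

### 5.1 Proof of Theorem 3

Take $\bar w=e_1$ and $a=\mathbf 1$ in (15). On the two open sets where all the coordinates $x_{\ell s+1}$ have the same sign, $L_v=(\alpha\pm\beta)\langle\sum_\ell S^\ell v,x\rangle$. One of $\alpha\pm\beta$ is nonzero, and $\mu$ has a positive density. Hence $v\mapsto L_v$ is injective, and we have a limit model of dimension $m$.

For weighted pooling, the functions $F(\cdot;e_1,v)$ with $v\in\mathbb R^k$ form a limit model of dimension $k$. Thus both models contain a limit model with $N\ge p/2$.

Choose coordinates in which $\|L_v\|_\mu=\|v\|_2$. Then $\mathbb E\|\psi\|_2^2=N$, and by Markov's inequality Lemma 13 applies with $\mathcal V'=\mathcal V$ and $b=5$. If $n\le p/4$, take $\mathcal V'$ orthogonal to all the $\psi(x^i)$, and let $b\to0$. ∎

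### 5.2 Proof of Theorem 4

We build a limit model of dimension $\Omega(m)$ whose elements are concentrated on one wedge of probability $O(q/J)$.

*The wedge.* Let $\bar w$ be the unit filter whose $j$th block is proportional to $\sin(\pi(j+1)/(J+1))\,e_1$. Consecutive shifts of $\bar w$ make the angle $\vartheta=\pi/(J+1)$. Their inner products with $x$ have different signs only if

$$|\langle S^\ell\bar w,x\rangle|\le\tan\vartheta\,|\langle u,x\rangle|$$

for a certain unit vector $u\perp S^\ell\bar w$. By (A2) and (A3), this has probability $O(1/J)$. Let $W$ be the set where the signs of $\langle S^\ell\bar w,x\rangle$, $0\le\ell\le q$, are not all equal. Then $\mu(W)\lesssim q/J$.

*The limit model.* Let $a_\ell=(-1)^\ell\binom q\ell$, so that $\|a\|_2^2=\binom{2q}q\ge4^q/(2q+1)$. Let $\mathcal V$ consist of the filters $v\perp\bar w$ whose last $q$ blocks vanish and which satisfy $v(2\pi j/J)=0$ whenever $|1-e^{2\pi\mathrm ij/J}|>1$. At least $J/3-1$ frequencies remain free, so

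$$N=\dim\mathcal V\ge s(J/3-1)-sq-1\ge m/5.$$

For $v\in\mathcal V$, the vector $Uv=\sum_\ell a_\ell S^\ell v$ occupies at most $J$ blocks and has transform $(1-e^{\mathrm i\omega})^qv(\omega)$. The discrete Parseval identity gives $\|Uv\|_2\le\|v\|_2$.

Apply Lemma 6(a) to $f_{R,v}-f_{R,0}$. Here $\mathfrak d\ge R\|a\|_2\Delta$, and $R\Delta\to\|v\|_2$ because $v\perp\bar w$. So the limit model (15) satisfies $\|L_v\|_\mu\ge\lambda\|v\|_2$ with

$$\lambda\gtrsim\tau^{3/2}\|a\|_2\gtrsim2^qJ^{-5/2}.$$

*The information in the sample.* Outside $W$ we have $\psi(x)=(\alpha\pm\beta)U^\top x$, and $\mathbb E\|U^\top x\|_2^2\lesssim N$. Since $n\le cmJ/q$, Markov's inequality shows that the following hold together with probability at least $0.8$:

- at most $N/2$ inputs lie in $W$;
- $\sum_{x^i\notin W}\|\psi(x^i)\|_2^2\le CnN$.

Take $\mathcal V'$ orthogonal to the vectors $\psi(x^i)$ with $x^i\in W$. Lemma 13 gives $\mathfrak M(n;F^{\mathsf{CW}})\gtrsim\lambda\sigma\sqrt{m/n}\gtrsim2^qJ^{-3}\sigma$. ∎

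### 5.3 Proof of Proposition 5

Each model is closed under multiplication by $R>0$. It suffices to find two networks with $0<\mu(f\ne f')\le1/(4n)$. The sample laws under $Rf$ and $Rf'$ are then within $1/4$ in total variation. For one of the two, any estimator has error at least $R\|f-f'\|_\mu/2$ with probability at least $3/8$. Letting $R\to\infty$ gives infinite risk.

(a) Compare the filter pairs $(e_1+\epsilon e_2,\ e_1-\epsilon e_2)$ and $(e_1,e_1)$. The networks differ by $\sum_\ell(\epsilon|x_{\ell s+2}|-|x_{\ell s+1}|)_+$. This is nonzero with a positive probability that tends to zero with $\epsilon$.

(b) Keep one hidden unit and set the other weights to zero. Let $f_M$ be the output of $h_t=(y_t-Mh_{t-1})_+$, where $y_t$ is the first coordinate of $x_t$. By induction on $t$, for each input the value $h_t$ is constant for all large $M$. Hence $\mu(f_M\ne f_{2M})\to0$. This probability is positive, since the outputs differ when $y_1,\dots,y_{L-2}<0$ and $y_L>2My_{L-1}>0$.

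(c) Let $x_1$ be a random sign. If $x_1=-1$, let $x_2$ be an independent random sign. If $x_1=1$, let $x_2$ be an independent random sign with probability $\epsilon$, and zero otherwise. This law is bounded and centered, with covariance $\operatorname{diag}(1,(1+\epsilon)/2)$. The filters $(2,0)$ and $(2,1)$ give different outputs with probability $\epsilon/2$. ∎

## 6. Concluding remarks and discussion

For one ReLU filter, parameter counting predicts the minimax rate, while overlap determines how many samples are needed before estimation is stable.

**Sample size.** For Gaussian inputs and weighted pooling, stability begins at $\widetilde\Theta(mJ+k)$ samples, whereas we prove the optimal rate from $\widetilde O(J^4(m+k))$ samples. We do not determine the risk between these two sample sizes.

**Non-Gaussian inputs.** We do not know whether the term $m\log(e\Lambda)$ in Theorem 1 is necessary. Its removal in Section 4.3.2 uses both the Hermite expansion and shift invariance.

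**Larger networks.** By Proposition 5, results for several ReLU filters or for ReLU RNNs must restrict the weights or change the loss.

## Appendix A. Proofs of technical lemmas

We use Warren's bound in the following form (Warren, 1968; Goldberg and Jerrum, 1995). Any $M\ge p$ real polynomials of degree at most $2$ in $p$ variables realize at most $(CM/p)^p$ sign vectors in $\{-,0,+\}^M$.

### A.1 Proof of Lemma 7

Suppose that a class of sets picks out at most $N$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) states that, with probability at least $1-\delta$, every set $E$ in the class satisfies

$$\mu(E)-\mu_n(E)\le2\sqrt{\mu(E)\log(4N/\delta)/n}.$$

This implies $\mu(E)\le2\mu_n(E)+4\log(4N/\delta)/n$.

Fix $2n$ points and one of the affine subspaces. The $2nk$ pre-activations are linear in $w$, so they have at most $(Cnk/p')^{p'}$ sign vectors. For each sign vector, membership in $\{|g|>t\}$ is decided by $4n$ quadratic polynomials in $(w,a,t)$. Hence $\log N\le\log M+Cp'\log(enk/p')$. ∎

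### A.2 Proof of Lemma 9

We may assume that the space is finite-dimensional and that the ball is the unit ball. Let $y_1,\dots,y_N$ be $\epsilon$-separated points of the image in this ball. The vectors $(y_i,1)$ make pairwise angles at least $\epsilon/2$. So the sign of a Gaussian linear functional separates a given pair with probability at least $\epsilon/(2\pi)$.

By a union bound, some $M=p+\lceil4\pi\epsilon^{-1}\log N\rceil$ functionals separate all pairs. Their compositions with $(\Pi,1)$ are quadratic, so Warren's bound gives $N\le(CM/p)^p$. With $t=(\log N)/p$, this reads $e^t\le C(2+4\pi t/\epsilon)$. Hence $t\lesssim\log(e/\epsilon)$, and a maximal separated set gives the cover. ∎

### A.3 Proof of Lemma 10

The angle bound preceding (4) gives $|\langle u_0,u_j\rangle|\le e^{-j^2/(4J^2)}$. For $q=8J^2$ we obtain $|\nu^{*q}-1|\le2\sum_{j\ge1}e^{-2j^2}<1/2$. This proves the first claim.

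Suppose that $E=\{\omega:|w(\omega)|>\lambda\}$ has measure $\theta>0$, and let $\nu_E=\mathbf 1_E/\theta$. Every nonconstant Fourier coefficient of $\nu_E$ has modulus at most $\sin(\pi\theta)/(\pi\theta)\le1-\theta^2$. The squared moduli of all its coefficients sum to $1/\theta$. Hence

$$\|\nu_E^{*j}-1\|_\infty\le\theta^{-1}(1-\theta^2)^{j-2}\le\tfrac14\qquad\text{for }j\ge j_1=\lceil C\theta^{-3}\rceil.$$

The density $\nu$ is a mixture that gives weight $\lambda^2\theta$ to $\nu_E$. Expanding the convolution power,

$$\nu^{*q}\ge\tfrac34\Pr[\mathrm{Bin}(q,\lambda^2\theta)\ge j_1].$$

The right side is at least $1/2$ once $q\lambda^2\theta\ge12j_1$. Thus $q(w)\lesssim\lambda^{-2}\theta^{-4}$. For $\lambda=t\,\zeta(w)$ this says that $\theta\lesssim t^{-1/2}$. The integral in the lemma is therefore at most $C\int_0^\infty t^{-1/2}(1+t)^{-1}dt<\infty$. ∎

### A.4 Proof of Lemma 11

We first need a stability property of characters.

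**Lemma 14.** *Let $\chi,\kappa:\mathbb T\to\mathbb C$ be measurable and nonzero almost everywhere. Put $P=\chi(\omega_1+\omega_2)\kappa(\omega_1)\kappa(\omega_2)$, and suppose that $\|1-P\|_{L^2(\mathbb T^2)}\le\eta\le c$. Then there are $j\in\mathbb Z$ and nonzero $b_1,b_2\in\mathbb C$ such that each of*

$$|\chi(\omega)e^{-\mathrm ij\omega}/b_1-1|\le C\eta,\qquad|\kappa(\omega)e^{\mathrm ij\omega}/b_2-1|\le C\eta$$

*holds outside a set of measure at most $1/4$.*

*Proof.* Regard $\omega_1$ and $\omega_2$ as independent uniform variables.

*Phases.* Let $\chi_j^\circ$ and $\kappa_j^\circ$ be the Fourier coefficients of $\chi/|\chi|$ and $\kappa/|\kappa|$. Since $|1-P/|P||\le2|1-P|$,

$$1-2\eta^2\le\operatorname{Re}\mathbb E\frac P{|P|}\le\sum_j|\chi^\circ_j|\,|\kappa^\circ_{-j}|^2.$$

As $\sum_j|\chi^\circ_j||\kappa^\circ_{-j}|\le1$, some $j$ has $|\kappa^\circ_{-j}|\ge1-2\eta^2$. The other terms contribute at most $4\eta^2$, so $|\chi^\circ_j|\ge1-6\eta^2$. Thus the two phases are within $C\eta$ in $L^2$ of unimodular multiples of $e^{\mathrm ij\omega}$ and $e^{-\mathrm ij\omega}$.

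*Moduli.* Let $\varphi(t)=\max\{-1,\min\{t,1\}\}$. For all real $t_1,t_2,t_3$,

$$\Big|\sum_i\varphi(t_i)\Big|\le\min_i|\varphi(t_i)|+4|\varphi(t_1+t_2+t_3)|.\tag{16}$$

If the $t_i$ sum to zero, we may assume $t_1,t_2\ge0$. Then (16) follows from

$$\max\{\varphi(t_1),\varphi(t_2)\}\le\varphi(t_1+t_2)\le\varphi(t_1)+\varphi(t_2).$$

In general, subtract the sum from $t_3$. This changes $\varphi(t_3)$ by at most $2|\varphi(t_1+t_2+t_3)|$.

Let $A_1,A_2,A_3$ be the logarithms of the moduli of the three factors of $P$. They are pairwise independent. Take an independent copy $(A_i')$ of the triple, and put $t_i=A_i-A_i'$. The variables $\varphi(t_i)$ are centered and pairwise independent, so

$$V:=\sum_i\mathbb E\varphi(t_i)^2=\mathbb E\Big(\sum_i\varphi(t_i)\Big)^2.$$

Since $|\varphi(\log|P|)|\le2|1-P|$, the variable $\varphi(t_1+t_2+t_3)$ has $L^2$ norm at most $4\eta$. Now (16) gives $\sqrt V\le\sqrt{V/3}+16\eta$, so $V\lesssim\eta^2$. Fixing a suitable value of the copy, we find constants $\bar A_i$ with $\mathbb E\varphi(A_i-\bar A_i)^2\lesssim\eta^2$. Markov's inequality, applied to the phases and to the moduli, finishes the proof. ∎

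We turn to Lemma 11. Put $q=q(w)$, $X_\ell=u_\ell^{\otimes q}$ and $Y_j=(S^jw^*)^{\otimes q}$. We claim that every finitely supported real sequence $(\chi_j)$ satisfies

$$\epsilon:=\Big\|X_0\otimes X_0-\sum_j\chi_jY_j\otimes Y_j\Big\|_2\gtrsim\min\{1,\sqrt q\,\Delta\}.\tag{17}$$

We may assume that $\epsilon$ is small. Let $\mathsf M\succeq\frac12I$ be the Gram operator of $(X_\ell)_{\ell\in\mathbb Z}$, and define

$$\Gamma Z=\mathsf M^{-1}(\langle X_\ell,Z\rangle)_\ell\in\ell^2(\mathbb Z).$$

Then $\|\Gamma\|\le\sqrt2$ and $\Gamma X_\ell=e_\ell$. Also, $\Gamma Y_j$ is the $j$th shift of $\kappa=\Gamma Y_0$.

Apply $\Gamma\otimes\Gamma$ to the tensor in (17), and take Fourier transforms. This gives the hypothesis of Lemma 14 with $\eta=2\epsilon$. The transforms $\chi$ and $\kappa$ are nonzero almost everywhere, because they are ratios of trigonometric polynomials and $\eta<1$. Let $j,b_1,b_2$ be given by that lemma, and put $b=b_1b_2$.

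Index tensors by the block position of their first factor and the relative positions of the other factors. This identifies $\mathcal H^{\otimes q}$ with a vector-valued $\ell^2(\mathbb Z)$ on which $S^{\otimes q}$ is the shift. Let $X(\omega)$ and $Y(\omega)$ be the transforms of $X_0$ and $Y_0$. Applying $I\otimes\Gamma$ to the tensor in (17) gives

$$\iint\|X(\omega_1)-\chi(\omega_1+\omega_2)\kappa(\omega_2)Y(\omega_1)\|^2\,d\omega_2\,d\omega_1\le2\epsilon^2.$$

For each $\omega_1$, there is a set of $\omega_2$ of measure at least $1/2$ on which $\chi(\omega_1+\omega_2)\kappa(\omega_2)=\lambda be^{\mathrm ij\omega_1}$ with $|\lambda-1|\le C\epsilon\le1/2$. On that set,

$$\|X(\omega_1)-be^{\mathrm ij\omega_1}Y(\omega_1)\|\le2\|X(\omega_1)-\lambda be^{\mathrm ij\omega_1}Y(\omega_1)\|+C\epsilon\|X(\omega_1)\|.$$

Squaring and integrating yields $\|X_0-bY_j\|_2\lesssim\epsilon$. On the other hand, $|\langle w,S^jw^*\rangle|\le1-\Delta^2/2$, so

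$$\|X_0-bY_j\|_2^2\ge1-\langle w,S^jw^*\rangle^{2q}\ge1-e^{-q\Delta^2}.$$

This proves (17).

Let $Q$ be the orthogonal projection onto the complement of the span of $\{Y_j\otimes Y_j:j\in\mathbb Z\}$. By (17) and shift invariance, $\|Q(X_\ell\otimes X_\ell)\|_2^2\gtrsim\min\{1,q\Delta^2\}$ for all $\ell$. For $q'\ge3q$, apply $Q$ to the first $2q$ tensor factors:

$$\Big\|\sum_\ell a_\ell u_\ell^{\otimes q'}-\sum_ja_j^*(S^jw^*)^{\otimes q'}\Big\|_2^2\ge\Big\|\sum_\ell a_\ell\,Q(X_\ell\otimes X_\ell)\otimes u_\ell^{\otimes(q'-2q)}\Big\|_2^2\gtrsim\min\{1,q\Delta^2\}\|a\|_2^2.$$

The last step is the Schur product theorem, since the Gram matrix of the vectors $u_\ell^{\otimes(q'-2q)}$ is at least $\frac12I$. Multiply by $c_{q'}^2$ and sum over $q'\ge3q$. By (12),

$$\|g\|_\mu^2\gtrsim\beta^2q^{-3/2}\min\{1,q\Delta^2\}\|a\|_2^2=\beta^2\zeta\min\{\zeta,\Delta\}^2\|a\|_2^2.\qquad∎$$

### A.5 Proof of Lemma 12

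For $t\in[0,1]$ let $w_t=\bar w+tv$, so that $\|w_t\|_2^2=1-t(1-t)\|v\|_2^2\le1$. Put $\Psi_q(t)=\sum_\ell a_\ell(S^\ell w_t)^{\otimes q}$. Define the $q$th component of $\Pi(w,a)$ to be

$$c_q\big(\Psi_q(0)+\Psi_q'(0)\big)\quad\text{if }q\le H^{-2},\qquad\qquad c_q\Psi_q(0)\quad\text{if }q>H^{-2}.$$

This map is linear in $a$ and affine in $w$. It is exact for $q=0,1$.

Consider the Toeplitz matrices

$$M_{\ell j}=\langle S^\ell w_t,S^jw_t\rangle,\qquad B_{\ell j}=\langle S^\ell v,S^jw_t\rangle,\qquad V_{\ell j}=\langle S^\ell v,S^jv\rangle.$$

Bounding their symbols gives $\|V\|\le h^2$ and $\|B\|\le hH+th^2\le2hH$. Put $E_{\ell j}=B_{\ell j}B_{j\ell}$. By Cauchy–Schwarz, the absolute row sums of $E$ are at most $4h^2H^2$.

In the rest of the proof, products and powers of matrices are entrywise, and $(q)_i$ is the falling factorial. Differentiating $\langle S^\ell w_t,S^jw_{t'}\rangle^q$ in $t$ and $t'$ gives

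$$\|\Psi_q'(t)\|_2^2=a^\top\big[qVM^{q-1}+(q)_2EM^{q-2}\big]a,\tag{18}$$

$$\|\Psi_q''(t)\|_2^2=a^\top\big[2(q)_2V^2M^{q-2}+4(q)_3VEM^{q-3}+(q)_4E^2M^{q-4}\big]a.\tag{19}$$

The operator norm is submultiplicative for entrywise products. Entrywise multiplication by $M$ does not increase it, because $M$ is positive semidefinite with diagonal at most $1$.

*Low degrees.* Let $2\le q\le H^{-2}$. Then (19) is at most $34q^2h^4\|a\|_2^2$. By Taylor's formula,

$$\|\Psi_q(1)-\Psi_q(0)-\Psi_q'(0)\|_2\lesssim qh^2\|a\|_2.$$

*High degrees.* Let $q>H^{-2}$. The $2\times2$ principal submatrices of the Gram matrix at degree $q(\bar w)$ are at least $\frac12I$. So for $\ell\ne j$,

$$|\langle S^\ell\bar w,S^j\bar w\rangle|\le2^{-\zeta(\bar w)^2}\le1-\tfrac12\zeta(\bar w)^2\le1-\tfrac92H^2.$$

Passing from $\bar w$ to $w_t$ changes this entry by at most $2hH+h^2\le3H^2$. Hence $|M_{\ell j}|\le1-H^2$ for $\ell\ne j$.

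The off-diagonal part of $(q)_2EM^{q-2}$ therefore has norm at most $4q^2h^2H^2e^{-(q-2)H^2}\lesssim qh^2$. Its diagonal entries lie between $0$ and $(\frac d{dt}\|w_t\|_2^q)^2$. By (18),

$$\|\Psi_q'(t)\|_2\lesssim\Big(\sqrt q\,h+\Big|\frac d{dt}\|w_t\|_2^q\Big|\Big)\|a\|_2.$$

Since $\|v\|_2\le h$, the total variation of $\|w_t\|_2^q$ on $[0,1]$ is at most $\min\{2,qh^2/4\}\le\sqrt q\,h$. Thus $\|\Psi_q(1)-\Psi_q(0)\|_2\lesssim\sqrt q\,h\|a\|_2$.

Summing over the degrees and using $h\le H$,

$$\|F(\cdot;w,a)-\Pi(w,a)\|^2\lesssim\beta^2\|a\|_2^2\Big(h^4\sum_{2\le q\le H^{-2}}q^{-1/2}+h^2\sum_{q>H^{-2}}q^{-3/2}\Big)\lesssim\beta^2\|a\|_2^2\,h^2H.\qquad∎$$

## References

- M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan. Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 1996.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
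- Y. Cao and Q. Gu. Tight sample complexity of learning one-hidden-layer convolutional neural networks. arXiv:1911.05059, 2019.
- R. Deng, G. Shen and T. Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.
- S. Du and S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798, 2018.
- S. Du, Y. Wang, X. Zhai, S. Balakrishnan, R. Salakhutdinov and A. Singh. How many samples are needed to estimate a convolutional or recurrent neural network? arXiv:1805.07883, 2018.
- R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- R. Ge, J. D. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.
- S. Goel, A. Klivans and R. Meka. Learning one convolutional layer with overlapping patches. arXiv:1802.02547, 2018.
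- A. Goeßmann and G. Kutyniok. The restricted isometry of ReLU networks: generalization through norm concentration. arXiv:2007.00479, 2020.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.
- D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 2008.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
- Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
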